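# EXACT AND APPROXIMATION ALGORITHMS FOR BICLUSTERING WITH RANDOMLY MISSING VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microarray matrices have many missing values. Wang, Lin, and Liu count them as errors, which makes the scores of their *consensus submatrix problem* and *bottleneck submatrix problem* large enough for sampling to give approximation schemes. We ask what happens when a missing value costs nothing. If the missing positions are arbitrary, finding an error-free $l\times k$ submatrix of an $m\times n$ matrix is NP-hard even for $k=n$. We show that this hardness disappears when an arbitrary matrix over a fixed alphabet loses its entries independently, with probabilities bounded away from 0 and 1. If the score and $n-k$ are bounded, both problems can then be solved exactly in expected polynomial time. For all scores and all $k$, provided that $l\ge C_\epsilon\log(mn)$, a polynomial time algorithm achieves with high probability ratio $1+\epsilon$ up to an additive $\epsilon(n-k)$ per row. If every entry is observed with probability $q\le 1/2$, the error-free case takes expected time $(mn)^{O(1/q+n-k)}$. Both terms of this exponent are optimal up to constant factors under the randomized exponential time hypothesis.

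**Key words.** biclustering, missing values, smoothed analysis, approximation algorithms

**AMS subject classifications.** 68W25, 68W40, 68Q17, 92B05

## 1. Introduction

A microarray experiment records the expression levels of many genes under many conditions. A bicluster is a set of genes that behave alike on a set of conditions. In practice a sizable fraction of the measurements fail, so a score for biclusters must say what a failed measurement costs.

Let $\Sigma$ be a fixed alphabet of size $a\ge2$, and let $A$ be an $m\times n$ matrix over $\Sigma$ with rows $x_1,\dots,x_m$. The input is the *observed matrix*, with rows $\tilde x_1,\dots,\tilde x_m$, in which some entries of $A$ are replaced by $*$. For vectors $y,y'$ over $\Sigma\cup\{*\}$, let $d(y,y')$ count the positions where both have a letter and the letters differ. Given $l\le m$ and $k\le n$, a solution consists of a set $P$ of $l$ rows, a set $Q$ of $k$ columns, and a vector $z\in\Sigma^Q$. Write $y|^Q$ for the restriction of $y$ to $Q$. We study the two problems of Wang, Lin, and Liu [1] with this distance:

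1. *The consensus submatrix problem*: minimize $\sum_{i\in P}d(\tilde x_i|^Q,z)$. The optimum is $H_{opt}$.
2. *The bottleneck submatrix problem*: minimize $\max_{i\in P}d(\tilde x_i|^Q,z)$. The optimum is $d_{opt}$.

In [1] a missing value is treated as an error. This supports the assumptions $H_{opt}=\Omega(kl)$ and $d_{opt}=\Omega(k)$, under which both problems have a polynomial time approximation scheme (PTAS) for $k=\Omega(n)$. With our distance the score need not be large, and a new question arises: *do missing values that cost nothing make biclustering harder?*

For arbitrary missing positions they do. We therefore keep $A$ arbitrary but assume, except in Theorem 1, that entry $(i,j)$ is missing independently with probability $p_{ij}$, where

$$e^{-Rq}\le p_{ij}\le 1-q. \tag{1}$$

Here $0<q<1$, and $R\ge1$ is a fixed constant. Our algorithms know $q$ and $R$. They do not know the $p_{ij}$, which may depend on $A$. Any probabilities bounded away from 0 and 1 satisfy (1) with constant $q$ and $R$. The uniform case $p_{ij}=1-q$ satisfies it with $R=2$ for all $q\le1/2$. Probabilities and expectations are taken over the missing positions and the coins of the algorithm.

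### 1.1. Two examples

*Example 1.* In the human data of Cheng and Church [2], $12.3\%$ of the values are missing. If they are charged, a perfect bicluster scores about $0.123k$ per row. A solution with ratio $1+\delta$ may then contain about $0.123\,\delta k$ real mismatches per row. If they are not charged, any finite ratio forces an error-free answer.

*Example 2.* Let $A$ be a uniformly random binary matrix with $n=\lceil3\log_2m\rceil$, and observe each entry with probability $0.1$. With high probability the rows of $A$ are distinct. Yet the expected number of observed rows at distance 0 from any given vector is $0.95^nm=\Omega(m^{0.77})$. So large error-free biclusters of the observed matrix need not exist in $A$, and even perfect imputation would not solve our problems.

### 1.2. Relations to previous work

For complete data, a solution of constant score is easy to find when $n-k$ is constant: try every $Q$ and every row, and change a few letters of that row.

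For incomplete binary data, the bottleneck problem with $k=n$ was studied by Eiben, Ganian, Kanj, Ordyniak, and Szeider [3], whose work is the closest to ours. They show that it is NP-hard for a fixed score. They solve it in polynomial time when the score is bounded and all but boundedly many rows have boundedly many missing entries. The subcase $l=m$ is the closest string problem with wildcards. It is NP-hard for score 2 [4], and it is fixed-parameter tractable in the score plus the number of missing entries per row [5]. Other algorithms need few missing values per row [7] or a sparse, structured set of observed entries [6]. None of these conditions holds when a constant fraction of a large matrix is missing at random.

Randomly missing entries are common in statistical work, for instance in estimating matrices with block structure [8] and in lossy population recovery [9]. There the aim is to estimate a hidden object. Our aim is to optimize over the observed matrix with no assumption on $A$, as in smoothed analysis [10].

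We prove the following under (1).

* Whether $d_{opt}\le r$ can be decided, and if so an optimal solution found, in expected time $\binom nk(mn)^{O((1+r)/q)}$ (Theorem 3). The corresponding time for $H_{opt}\le H$ is $\binom nk(mn)^{O(1/q+H)}$ (Theorem 4). These algorithms never err.
* For fixed $q$ and $\epsilon$, and $l\ge C\log(mn)$ with $C$ a large enough constant, a polynomial time algorithm finds with high probability solutions of scores at most $(1+\epsilon)d_{opt}+\epsilon(n-k)$ and $(1+\epsilon)H_{opt}+\epsilon(n-k)l$ (Theorem 5).
* Under the randomized exponential time hypothesis (ETH), the exponent for deciding score 0 must grow linearly in $1/q$ and in $n-k$ (Theorem 2).

The main new ingredient is a counting bound (Lemmas 2–4). In its simplest case it says that a random compatibility graph whose largest clique has logarithmic size has, with high probability, only polynomially many cliques. The trivial bound is $m^{O(\log(mn))}$.

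The use of a random order and Jensen's inequality in Lemma 3 is in the spirit of the coding lemma of Paturi, Pudlák, and Zane [11]. The last stage of our approximation algorithm (Lemma 7) adapts known branching, sampling, and rounding methods [1, 12, 13].

Section 2 gives the hardness results and section 3 the counting bound. Sections 4 and 5 contain the exact algorithms and the approximation algorithm.

## 2. Hardness results

We first recall why an assumption such as (1) is needed. The following reduction is standard; compare [3, 7].

**THEOREM 1.** *Fix $\eta>0$. For arbitrary missing positions, it is NP-hard to decide whether the optimal score is 0. This holds even if $\Sigma=\{0,1\}$, $k=n$, $l=(mn)^{\Omega(1)}$, and at most an $\eta$ fraction of each row and each column is missing.*

*Proof.* It is NP-hard to decide whether a graph with $N\ge3$ vertices has a clique of size $l=\lceil N/2\rceil$. Create a row for each vertex. For each nonadjacent pair $\{u,v\}$, create a column with 0 in row $u$, 1 in row $v$, and $*$ elsewhere. A set of rows has score 0 exactly when it is a clique.

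Now add $T=\lceil N^2/\eta\rceil$ columns of zeros. Then add $T$ rows, the $i$th of which has 1 in the $i$th new column and 0 everywhere else. Each new row conflicts with every other row, so the answer is unchanged, and the bound on missing entries holds. ∎

We use the following standard inequalities throughout. See [14] for (a)–(c) and [15] for (d).

**LEMMA 1.** *Let $X$ be a sum of $N$ independent 0/1 variables.*

(a) *If $EX\ge M$, then $\Pr(X<M/2)\le e^{-M/8}$.*

(b) *If $EX\le M$ and $0<\delta\le1$, then $\Pr(|X-EX|\ge\delta M)\le2e^{-\delta^2M/3}$.*

(c) *For $y>0$, each of $\Pr(X-EX\ge y)$ and $\Pr(EX-X\ge y)$ is at most $e^{-2y^2/N}$.*

(d) *If $f$ is a nondecreasing and $f'$ a nonincreasing function of independent 0/1 variables, then $E[ff']\le E[f]E[f']$.*

The randomized ETH says that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$. It has two consequences that we need. For some $c_0>0$, Max Cut on $N$ vertices has no bounded-error $O(e^{c_0N})$ time algorithm; this follows from sparsification [16] and the usual linear-size reductions. Also, cliques of size $\kappa$ cannot be detected in time $f(\kappa)N^{o(\kappa)}$ for any computable $f$ [17].

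**THEOREM 2.** *Assume the randomized ETH. Let all $p_{ij}$ equal $p=1-q$, with $q$ rational. Consider algorithms that, for every binary $A$, decide with probability at least $2/3$ whether the optimal score is 0.*

(a) *There are constants $c,q_0>0$ such that, for each fixed $q\le q_0$, no such algorithm runs in time $O((mn)^{c/q})$, even for $k=n$.*

(b) *For each fixed $q\in(0,1)$, no such algorithm runs in time $f(n-k)(mn)^{o(n-k)}$ with $f$ computable.*

*Proof.* (a) We are asked whether a graph with $N$ vertices and $M$ edges has a cut of size at least $\Lambda\le M$. Let $n=k=N$. Generate each row of $A$ independently: pick a random edge $uv$, and then a uniformly random binary vector whose entries at $u$ and $v$ differ. Erase each entry with probability $p$.

Fix $z\in\{0,1\}^N$. The row has no observed mismatch with $z$ at $u$ or $v$ with probability $(1+p^2)/2=p+q^2/2$ if $z$ cuts $uv$, and with probability $p$ otherwise. So the row is at distance 0 from $z$ with probability

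$$B\Big(p+\frac{q^2\,\mathrm{cut}(z)}{2M}\Big)\le B,\qquad\text{where } B=(1-q/2)^{N-2}\ge e^{-qN}.$$

Set $\delta=q^2/(4M)$ and $m=\lceil3(N+5)/(\delta^2B)\rceil$. By Lemma 1(b) and a union bound, with probability at least $0.98$ the number of rows at distance 0 from each $z$ differs from its mean by less than $\delta mB$. In that case the required cut exists exactly when the optimal score is 0 for

$$l=\Big\lceil mB\Big(p+\frac{q^2(\Lambda-1/2)}{2M}\Big)\Big\rceil.$$

Since $m\le e^{qN}N^{O(1)}$, we would solve Max Cut in time $(e^{qN}+e^{cN})N^{O(1)}$. This is impossible for $c=q_0=c_0/2$.

(b) We are asked whether a graph of maximum degree $\Delta\ge2$ has a clique of size $\kappa\ge3$. Attach pendant edges until every original vertex has degree $\Delta$. Let the new graph have $n$ vertices and $M$ edges, and put $M'=\lceil(M+1)/q\rceil$. The matrix $A$ has $T$ copies of the incidence vector of each edge and $TM'$ zero rows. Let $k=n-\kappa$.

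Suppose that the set $X$ of columns is discarded and $z=0$. Let $e(X)$ count the edges inside $X$. The expected number of rows at distance 0, divided by $T$, is

$$M'+\sum_ep^{2-|e\cap X|}=M'+p^2M+pq\sum_{v\in X}\deg v+q^2e(X).$$

This equals $\rho=M'+p^2M+pq\Delta\kappa+q^2\binom\kappa2$ if $X$ is a clique, and it is at most $\rho-q^2$ otherwise. For $z\ne0$ the corresponding value is at most $pM'+M\le M'-1\le\rho-q^2$.

There are at most $3^n$ pairs $(X,z)$. By Lemma 1(c), for a suitable $T=n^{O(1)}$, all counts differ from their means by less than $Tq^2/2$ with probability at least $0.98$. Taking $l=\lceil T(\rho-q^2/2)\rceil$ completes the reduction. ∎

By Markov's inequality, the same bounds apply to the expected time of algorithms that never err.

## 3. Counting the good sets of rows

A row with missing entries does not determine a center. It takes $\Theta(\log(mn)/q)$ rows to see nearly every column, and trying all sets of that size is too slow. We show that few such sets have a common center unless some center fits many rows. The reason is that the rows of a set, read in random order, soon predict its center, and only a limited number of rows fit each prediction.

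In this section and the next, constants depend only on $a$ and $R$. Put

$$\lambda=Rq,\qquad\theta=\frac1{4aR},\qquad\gamma=amn,\qquad L=\ln\gamma,\qquad t=\Big\lceil\frac{16L}{\theta q}\Big\rceil.$$

**Notions that depend on the observed matrix.** Fix integers $r,\kappa\ge0$, and let $u=1+r+\kappa$. A *pattern* is a vector in $(\Sigma\cup\{*\})^n$ with at most $\kappa$ stars. A pattern $z$ *covers* row $i$ if $d(\tilde x_i,z)\le r$. A set of rows is *good* if one pattern covers all of them. Let $\omega$ be the largest size of a good set. Stars stand for discarded columns, and discarding further columns increases no distance. So for $\kappa=n-k$ we have $d_{opt}\le r$ exactly when $\omega\ge l$.

For a set $S$ of $t$ rows, a column is *sparse* if fewer than $\theta qt/2$ of its entries in $S$ are observed. Let $b(S)$ be the number of sparse columns. Define $\psi(S)=\gamma^{b(S)}$ if $|S|=t$, and $\psi(S)=1$ if $|S|<t$. Let

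$$w(S)=E[\psi(S)\mathbf 1(S\text{ is good})].$$

By Lemma 1(a), among any $\theta t$ or more given entries,

$$\Pr(\text{fewer than }\theta qt/2\text{ are observed})\le e^{-\theta qt/8}\le\gamma^{-2}. \tag{2}$$

In particular, $w(S)\le E\psi(S)\le(1+1/\gamma)^n\le2$. If $X$ is the number observed among $D$ given entries, Markov's inequality for $2^{-X}$ gives

$$\Pr(X\le r)\le2^re^{-qD/2}. \tag{3}$$

**Notions that do not depend on the missing positions.** For $z\in\Sigma^n$, let

$$K_i(z)=\Pr(z\text{ covers row }i),\qquad \mu=\max_{z\in\Sigma^n}\sum_{i=1}^mK_i(z).$$

The vector $z'$ covers row $i$ if that row is missing wherever $z$ and $z'$ differ and has at most $r$ mismatches with $z$ elsewhere. These two events are independent, so

$$K_i(z')\ge e^{-\lambda d(z,z')}K_i(z). \tag{4}$$

Let $S$ be a set of $s$ rows. Let $n_j(\beta)$ be the number of $i\in S$ with $x_{ij}=\beta$. Let $\sigma_j$ be a letter that maximizes $n_j$, and put

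$$e_j=s-n_j(\sigma_j),\qquad\Phi=\Phi(S)=\frac1s\sum_je_j.$$

Thus $s\Phi$ is the consensus score of $S$ on all columns of $A$.

A letter $\beta$ is *common* in column $j$ if $n_j(\beta)>\theta s$. The letter $\sigma_j$ is common, since $n_j(\sigma_j)\ge s/a$. A vector in $\Sigma^n$ is *typical* if all its letters are common. The number of typical vectors is at most $\prod_j(1+e_j/(\theta s))\le e^{\Phi/\theta}$. Define

$$K(S)=\max_{z\text{ typical}}\ \prod_{i\in S}K_i(z).$$

**LEMMA 2.** *There is a constant $c_1$ such that $w(S)\le e^{c_1(\Phi+su)}K(S)$ whenever $1\le s=|S|\le t$.*

*Proof.* First let $\kappa=0$. For $z\in\Sigma^n$, let $F$ be the set of columns in which $z_j$ is not common. Let $z^\circ$ be the typical vector obtained by changing $z_j$ to $\sigma_j$ for all $j\in F$.

If $S$ is good, it is covered by some $z$ such that, for each $j\in F$, some row of $S$ shows $z_j$ in column $j$. Indeed, a letter that no row shows can be changed to $\sigma_j$ without creating a mismatch. We bound the contribution of each $z$ to $w(S)$ on this event.

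Divide the entries $(i,j)$ with $i\in S$ into four classes:

* class 1: $x_{ij}\notin\{z_j,z_j^\circ\}$;
* class 2: $j\in F$ and $x_{ij}=\sigma_j$;
* class 3: $j\in F$ and $x_{ij}=z_j$;
* class 4: $j\notin F$ and $x_{ij}=z_j$.

The event implies three independent events.

*$E_1$: each row has at most $r$ observed entries of class 1.* If $E_1$ holds and all of class 3 is missing, then $z^\circ$ covers $S$. Class 3 has at most $\theta s|F|$ entries, so
$$\Pr(E_1)\le K(S)e^{\lambda\theta s|F|}=K(S)e^{qs|F|/(4a)}.$$

*$E_2$: each row has at most $r$ observed entries of class 2.* Class 2 has at least $s|F|/a$ entries, so (3) gives $\Pr(E_2)\le2^{rs}e^{-qs|F|/(2a)}$.

*$E_3$: each column of $F$ has an observed entry of class 3.* Since $1-p_{ij}\le\lambda$, we have $\Pr(E_3)\le\prod_{j\in F}\lambda n_j(z_j)$.

It remains to bound $\psi(S)$. If $s=t$, let $\psi'=\gamma^{b'}$, where $b'$ counts the columns outside $F$ with fewer than $\theta qt/2$ observed entries of class 4. If $s<t$, let $\psi'=1$. Since $\gamma\le e^{qt/(8a)}$, in both cases $\psi(S)\le e^{qs|F|/(8a)}\psi'$. The variable $\psi'$ depends only on class 4, and $E\psi'\le2$ by (2).

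The contribution of $z$ is therefore at most

$$2^{rs+1}K(S)\prod_{j\in F}\big(\lambda n_j(z_j)e^{-qs/(8a)}\big).$$

For a fixed $z^\circ$, the products sum to at most

$$\prod_j\big(1+\lambda e_je^{-qs/(8a)}\big)\le\exp\big(R\Phi\,qs\,e^{-qs/(8a)}\big)\le e^{\Phi/\theta},$$

because $ye^{-y/(8a)}\le8a/e<4a$ for all $y\ge0$. Summing over $z^\circ$ gives $w(S)\le2^{rs+1}e^{2\Phi/\theta}K(S)$.

Now let $\kappa$ be arbitrary, and write $w_0(S)$ for the value of $w(S)$ with no stars allowed. A star in a column with $e_j=0$ can be changed to $\sigma_j$. So we need only consider star sets $X$ within the at most $s\Phi$ other columns. Their number is at most

$$\sum_{h\le\kappa}\binom{s\Phi}h\le s^\kappa(1+1/s)^{s\Phi}\le e^{s\kappa+\Phi}.$$

Let $f_X$ be the value that $\psi(S)\mathbf 1(\text{a vector in }\Sigma^n\text{ covers }S)$ takes after all entries of $S\times X$ are erased. If a pattern with star set $X$ covers $S$, then $f_X\ge\psi(S)$. Also, $f_X$ is independent of the event that $S\times X$ is entirely missing, so $w_0(S)\ge e^{-\lambda s\kappa}Ef_X$. Hence

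$$w(S)\le\sum_XEf_X\le e^{\Phi+(1+R)s\kappa}w_0(S).\qquad∎$$

**LEMMA 3.** *There is a constant $c_2$ such that, for all $s\ge1$,*

$$\sum_{|S|=s}e^{-c_2\Phi(S)}K(S)\le\frac{m\mu^{s-1}}{s!}.$$

*Proof.* Choose independent integers $\tau_1,\dots,\tau_n\ge1$ with $\Pr(\tau_j=h)=2^{-h}$. Given a sequence of rows $i_1,\dots,i_s$, define predictions $z^2,\dots,z^s\in\Sigma^n$ as follows. The $j$th letter of $z^h$ is copied from row $i_{\tau_j}$ of $A$ if $\tau_j<h$, and from row $i_1$ of $A$ otherwise.

For fixed $\tau$, the vector $z^h$ depends only on $i_1,\dots,i_{h-1}$. Summing first over $i_s$, then over $i_{s-1}$, and so on, we get

$$\sum_{i_1,\dots,i_s}E_\tau\prod_{h=2}^sK_{i_h}(z^h)\le m\mu^{s-1}. \tag{5}$$

Fix $S$ and a typical $z$ that attains $K(S)$. For an ordering of $S$, let $M_j$ be the number of $h$ with $z^h_j\ne z_j$, and put $\pi_j=E_\tau e^{-\lambda M_j}$. By (4) and the independence of the $\tau_j$, this ordering contributes at least $K(S)\prod_j\pi_j$ to (5).

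We claim that $E[-\ln\pi_j]\le c_2e_j/s$ for a uniformly random ordering. Let $\alpha_1,\dots,\alpha_s$ be the letters of column $j$ in that order, and let $\varphi=1-n_j(z_j)/s$. If $z_j=\sigma_j$, then $\varphi=e_j/s$. Otherwise $e_j\ge n_j(z_j)>\theta s$. In both cases $\varphi\le e_j/(\theta s)$.

Suppose that $\alpha_1=z_j$. Then $M_j=0$ unless $\tau_j$ points to another letter. So $\pi_j\ge1-y$, where
$$y=\sum_{h=2}^s2^{-h}\mathbf 1(\alpha_h\ne z_j)\le\tfrac12.$$
Thus $-\ln\pi_j\le2y$, and this case contributes at most $E[2y]\le\varphi$.

Suppose that $\alpha_1\ne z_j$, which has probability $\varphi$. Let $\nu$ be the first position with $\alpha_\nu=z_j$. If $\tau_j=\nu$, then $M_j\le\nu$. Hence $-\ln\pi_j\le\nu(\ln2+\lambda)\le(1+R)\nu$. The conditional expectation of $\nu$ is $1+s/(n_j(z_j)+1)\le1+1/\theta$.

This proves the claim with $c_2=(1+(1+R)(1+1/\theta))/\theta$. By Jensen's inequality, the average of $\prod_j\pi_j$ over the $s!$ orderings is at least $e^{-c_2\Phi(S)}$. The lemma now follows from (5). ∎

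Assign the rows independently and uniformly to $g$ groups. Let $G_s$ be the sum of $\psi(S)$ over the good sets $S$ of size $s$ that lie within one group. In particular, there are at most $G_s$ such sets.

**LEMMA 4.** *For $1\le s\le t$ and $Y>0$,*

$$E[G_s\mathbf 1(\omega<Y)]\le\exp\big(O(L/q+su+Y/g)\big).$$

*Proof.* We first show that

$$\sum_{|S|=s}w(S)\le e^{O(L/q+su)}\Big(1+\frac{\mu^{s-1}}{s!}\Big). \tag{6}$$

If $s\le4c_1/q$, the left side is at most $2m^s=e^{O(L/q)}$. So let $s>4c_1/q$. Every vector in $\Sigma^n$ has total distance at least $s\Phi$ from the rows of $S$ in $A$. By (3), $K(S)\le2^{rs}e^{-qs\Phi/2}$. Lemma 2 then gives $w(S)\le e^{O(su)}e^{-qs\Phi/4}$.

Each set with $\Phi\ge4L/q$ thus contributes at most $e^{O(su)}m^{-s}$, and there are at most $m^s$ sets. By Lemmas 2 and 3, the sets with $\Phi<4L/q$ contribute at most $e^{c_1su+4(c_1+c_2)L/q}\,m\mu^{s-1}/s!$ in total. This proves (6).

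A set of size $s$ lies within one group with probability $g^{1-s}$. Since $y^{s-1}/s!\le8^se^{y/8}$ for $y\ge0$, we obtain

$$EG_s\le e^{O(L/q+su)}e^{\mu/(8g)}.$$

If $\mu\le2Y$, we are done. Otherwise, Lemma 1(a), applied to the number of rows covered by a vector attaining $\mu$, gives $\Pr(\omega<Y)\le e^{-\mu/8}$. For fixed groups, erasing more entries can only increase $G_s$ and $\omega$. Applying Lemma 1(d) and averaging over the groups gives

$$E[G_s\mathbf 1(\omega<Y)]\le e^{-\mu/8}EG_s\le e^{O(L/q+su)}.\qquad∎$$

**Listing the good sets.** A column in which $S$ shows two different letters needs a star or causes a mismatch. So a good set of size $s$ has at most $rs+\kappa$ such columns. By trying all symbols on them, we can test whether $S$ is good, and find a covering pattern, in time $e^{O(su)}\gamma^{O(1)}$.

Subsets of good sets are good. Adding one row at a time, we can therefore list all good sets of size at most $s_0\le t$ within groups in time

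$$e^{O(s_0u)}\gamma^{O(1)}\sum_{s\le s_0}G_s. \tag{7}$$

## 4. The exact algorithms

We first treat all columns as selected, so $\kappa=0$. The idea is to use about $\omega/t$ groups. Some group then contains $t$ rows of an optimal solution, and Lemma 4 lets us list all good sets of that size within groups. Those $t$ rows nearly determine the center. As $\omega$ is unknown, we decrease the number of groups until the search succeeds.

The *plurality vector* of a set of rows has, in each column, a most frequent observed letter, or an arbitrary letter if none is observed.

> **Round$(g)$.** Assign the rows at random to $g$ groups, and list the good sets of size at most $t$ within groups. For each listed set $S$ of size $t$, put into $Z_g$ every vector in $\Sigma^n$ that differs from the plurality vector of $S$ in at most $4r/(\theta q)$ nonsparse columns. Compute the distances from these vectors to all rows.
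>
> **Algorithm 1**
>
> **Input:** an observed matrix and an integer $r\ge0$.
>
> **Output:** a vector that covers as many rows as possible.
>
> **Step 1:** For $g=m,m-1,\dots,1$, run Round$(g)$. If some vector in $Z_g$ covers at least $gt$ rows, output the best vector in $Z_g$ and stop.
>
> **Step 2:** Output a vector covering a largest set listed in Round$(1)$.

FIG. 1. *Algorithm 1.*

**LEMMA 5.** *The list $Z_g$ contains every vector that covers at least $gt$ rows. For every $Y>0$, the running time $T_g$ of Round$(g)$ satisfies*

$$E[T_g\mathbf 1(\omega<Y)]\le\gamma^{O((1+r)/q)}e^{O(Y/g)}.$$

*Proof.* If $z$ covers $gt$ rows, then it covers a set $S$ of $t$ rows in one group. Suppose that $z_j$ is not the plurality letter of a nonsparse column. Then $z_j$ differs from at least half of the observed entries there, which causes at least $\theta qt/4$ mismatches. There are at most $rt$ mismatches in total. Hence there are at most $4r/(\theta q)$ such columns, and $z\in Z_g$.

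A listed set $S$ of size $t$ contributes at most $(an)^{4r/(\theta q)}a^{b(S)}\le\gamma^{O(r/q)}\psi(S)$ vectors. Since $tu=O((1+r)L/q)$, the bound (7) gives $T_g\le\gamma^{O((1+r)/q)}\sum_{s\le t}G_s$. Now apply Lemma 4. ∎

**THEOREM 3.** *There is an algorithm that, given $r$, returns an optimal solution of the bottleneck submatrix problem if $d_{opt}\le r$, and otherwise reports that $d_{opt}>r$. It never errs. Under (1), its expected running time is $\binom nk(mn)^{O((1+r)/q)}$ for every $A$.*

*Proof.* By Lemma 5, Round$(g)$ succeeds exactly when $\omega\ge gt$, and then $Z_g$ contains every optimal vector. If all rounds fail, then $\omega<t$, and Round$(1)$ has listed all good sets. So Algorithm 1 is always correct.

Round$(g)$ is run only if $\omega<(g+1)t$. By Lemma 5 with $Y=(g+1)t\le2gt$, it contributes $\gamma^{O((1+r)/q)}$ to the expected time.

To prove the theorem, run Algorithm 1 on each set $Q$ of $k$ columns, with each radius $0,\dots,r$. Take the least radius at which some run covers $l$ rows. ∎

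**THEOREM 4.** *There is an algorithm that, given an integer $H\ge0$, returns an optimal solution of the consensus submatrix problem if $H_{opt}\le H$, and otherwise reports that $H_{opt}>H$. It never errs. Under (1), its expected running time is $\binom nk(mn)^{O(1/q+H)}$ for every $A$. If $l\ge2t$ and $H\le l/2$, the expected time is $\binom nk(mn)^{O(1/q)}$.*

*Proof.* We treat each $Q$ separately, with $r=0$, and keep the best solution found. Run Algorithm 1. If $\omega\ge l$, the optimal score is 0. So assume that $\omega<l$; Lemma 5 then applies with $Y=l$. The vector of any solution with score at most $H$ covers at least $l-H$ rows of that solution.

Suppose that $l-H\ge t$. Run Round$(g)$ with $g=\lfloor(l-H)/t\rfloor$, and try each vector in $Z_g$ with its $l$ nearest rows. This finds an optimal solution if its score is at most $H$. Since $l-H<(g+1)t$, we have $l/g\le2t+H$. If $H\le l/2$, we also have $l/g\le4t$. Lemma 5 gives both time bounds.

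Suppose that $l-H<t$, which cannot happen when $l\ge2t$ and $H\le l/2$. Run Round$(1)$. Try every set of $l$ rows formed from a listed set, or the empty set, by adding at most $H$ rows. Use the plurality vector of each. This includes the row set of every solution with score at most $H$. Since $Y<t+H$, the expected time is $\gamma^{O(1/q)}e^{O(H)}(m+1)^H$. ∎

In both theorems $Q$ may be restricted to any family of column sets fixed in advance, and the size of the family replaces $\binom nk$. For example, biclusters of bounded score on consecutive columns, as in a time series, are found in expected polynomial time for every $k$ when $q$ is fixed.

## 5. The approximation algorithm

When $r$ is unbounded, we cannot afford to list the good sets of size $t$. We use Lemma 4 in two ways instead. At size $t$, it shows that the relevant good sets have only $O(r+1)$ sparse columns. At size about $t/(r+1)$, it shows that listing takes polynomial time. Together these facts locate the center to within $O(r+1)$ positions, and known methods finish the search.

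In this section $\kappa=n-k$ and $0<\epsilon\le1/2$. Constants, including the degrees of polynomials, may depend on $a,R,q$, and $\epsilon$. When we count the positions in which a pattern *differs* from a vector, each star counts as a difference.

**LEMMA 6.** *There are a constant $c_3$ and a randomized polynomial time procedure with the following property. Given integers $r\ge0$ and $1\le g\le m$ with $\kappa\le(r+1)/\epsilon$, it outputs a list $Z_{r,g}\subseteq\Sigma^n$. With probability at least $1-3\gamma^{-4}$, either $\omega\ge5gt/\epsilon$, or every pattern covering at least $gt$ rows differs from some vector of the list in at most $c_3(r+1)$ positions.*

*Proof.* Assign the rows at random to $g$ groups. Each of the following events fails with probability at most $\gamma^{-4}$.

(i) *All pairs of rows satisfy $d(x_i,x_{i'})=O(d(\tilde x_i,\tilde x_{i'})+L)$.* Indeed, suppose that $D=d(x_i,x_{i'})\ge48L/q^2$. By Lemma 1(a), the observed distance is below $q^2D/2$ with probability at most $\gamma^{-6}$.

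(ii) *Every set of $t$ rows has at most $t$ sparse columns.* By (2), the failure probability is at most $m^tn^t\gamma^{-2t}\le\gamma^{-t}$.

(iii) *Either $\omega\ge5gt/\epsilon$, or $G_s\le e^{O(L+s(r+1))}$ for all $s\le t$.* This follows from Lemma 4 and Markov's inequality, since $u=O(r+1)$ and $t=O(L)$.

Assume these events, and assume that $\omega<5gt/\epsilon$. Let $z$ cover at least $gt$ rows, and let $S$ be a set of $t$ of them in one group. Since $\gamma^{b(S)}\le G_t$, event (iii) gives

$$b(S)=O(r+1). \tag{8}$$

*A coarse center.* For each row $i$, the procedure looks for a set $V_i$ of $t$ rows at observed distance at most $2r+\kappa$ from it. If one exists, let $v^i$ be its plurality vector.

Fix $i\in S$. All rows of $S$ qualify, so $V_i$ exists. By (i), each $i'\in S\cup V_i$ has $d(x_i,x_{i'})=O(r+L)$.

If column $j$ is not sparse for $V_i$ and $v^i_j\ne x_{ij}$, then at least $\theta qt/4$ rows of $V_i$ differ from $x_i$ there. This can happen in only $O(r+L)$ columns.

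If column $j$ is not sparse for $S$ and $z_j$ is a letter other than $x_{ij}$, then each of its at least $\theta qt/2$ observed entries in $S$ differs from $z_j$ or from $x_{ij}$. This too can happen in only $O(r+L)$ columns.

By (ii), at most $2t+\kappa$ columns are sparse for one of the two sets or carry a star. So $z$ differs from $v^i$ in $O(r+L)$ positions. If $r\ge L$, the procedure outputs all the vectors $v^i$, and we are done.

*Refinement.* Let $r<L$ and $s_0=\lceil t/(r+1)\rceil$, so that $s_0u=O(L)$. By (iii) and (7), the good sets of size at most $s_0$ within groups can be listed within a fixed polynomial time. The procedure abandons the listing if it exceeds that time.

For each listed set $S'$ of size $s_0$ and each $v^i$, it outputs one vector. This vector has the plurality letter of $S'$ in every column where $S'$ has an observed entry, and it agrees with $v^i$ elsewhere.

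Take $i\in S$, and let $S'$ be a uniformly random subset of $S$ of size $s_0$. Every such subset is listed. Consider a column $j$ that is not sparse for $S$ and has $z_j\ne*$. Let $S$ have $o_j\ge\theta qt/2$ observed entries there, of which $f_j$ differ from $z_j$. The output can differ from $z_j$ in two ways.

* The set $S'$ has no observed entry in column $j$, and $v^i_j\ne z_j$. The first condition has probability at most $(1-\theta q/2)^{s_0}\le2/(\theta qs_0)=O((r+1)/L)$. The second holds for only $O(L)$ columns.
* The set $S'$ has observed entries in column $j$, and at least half of them differ from $z_j$. Given their number, they form a uniformly random subset of the $o_j$ entries. By Markov's inequality, this case has probability at most $2f_j/o_j$.

Since $\sum_jf_j\le rt$, the expected number of differences is at most

$$\kappa+b(S)+O(r+1)+\frac{4r}{\theta q}.$$

By (8) this is $O(r+1)$, and some $S'$ does at least as well as the average. ∎

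The next lemma holds for every observed matrix.

**LEMMA 7.** *There is a randomized polynomial time procedure that, given an integer $r\ge0$ and $v\in\Sigma^n$, outputs a list of solutions with the following property. Fix a pattern $z$ that differs from $v$ in at most $c_3(r+1)$ positions, and fix a set $P$ of $l$ rows. With probability at least $1-\gamma^{-4}$, the list contains a solution with bottleneck score at most*
$$(1+\epsilon)\max_{i\in P}d(\tilde x_i,z)+5\epsilon r$$
*and a solution with consensus score at most*
$$(1+\epsilon)\sum_{i\in P}d(\tilde x_i,z)+3\epsilon rl.$$

*Proof.* If $r=0$, try all patterns that differ from $v$ in at most $c_3$ positions, each with its $l$ nearest rows. So let $r\ge1$. Let $W$ be the set of positions where $z$ and $v$ differ, so that $|W|\le D=2c_3r$. Let $\Delta_i$ be the set of mismatches between $\tilde x_i$ and $v$. Call row $i$ *near* if $|\Delta_i|\le2D/\epsilon$.

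Start with $U=\emptyset$. While some near row has $|(\Delta_i\cap W)\setminus U|>\epsilon r$, add $\Delta_i$ to $U$. This stops after at most $2c_3/\epsilon$ steps, so $|U|\le c_4r$ for a constant $c_4$. The procedure finds $U$ by trying all unions of at most $2c_3/\epsilon$ sets $\Delta_i$ of near rows.

Let $z'$ be the pattern equal to $z$ on $U$ and to $v$ elsewhere. Passing from $z$ to $z'$ adds at most $\epsilon r$ to the distance of a near row. Any other row has distance at least $D/\epsilon$ from $z$, and its distance grows by at most $D$. Hence

$$d(\tilde x_i,z')\le(1+\epsilon)d(\tilde x_i,z)+\epsilon r\qquad\text{for all }i. \tag{9}$$

Let $N=\lceil3(c_4/\epsilon)^2L\rceil$. If $|U|\le N$, try all patterns that agree with $v$ outside $U$, each with its $l$ nearest rows. By (9) we are done.

Otherwise, sample $N$ columns of $U$ independently and uniformly, and try all values of $z'$ on the sample. Estimate $d(\tilde x_i,z')$ by counting the mismatches outside $U$ exactly and weighting the sampled mismatches by $|U|/N$. For the correct values, Lemma 1(c) shows that each estimate errs by more than $\epsilon r$ with probability at most $2\gamma^{-6}$.

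Let $P'$ consist of the $l$ rows with the smallest estimates. If no estimate errs by more than $\epsilon r$, then the maximum and the average of $d(\tilde x_i,z')$ over $P'$ exceed those over $P$ by at most $2\epsilon r$.

For the consensus score, take the plurality vector of $P'$ and the $k$ columns with the fewest mismatches. This is optimal for $P'$, so (9) gives the bound.

For the bottleneck score, solve a linear program with variables $y_{j\beta}\ge0$ for $j\in U$ and $\beta\in\Sigma\cup\{*\}$. The constraints are $\sum_\beta y_{j\beta}=1$ for each $j$, and $\sum_jy_{j*}\le\kappa$. The objective is to minimize

$$\max_{i\in P'}\Big(|\Delta_i\setminus U|+\sum_{j\in U}\sum_\beta y_{j\beta}\,d(\tilde x_{ij},\beta)\Big).$$

The pattern $z'$ gives a feasible point. Round the columns of $U$ independently according to $y$, and keep $v$ elsewhere. By Lemma 1(c), each distance, and also the number of stars, exceeds its mean by more than $\epsilon r$ with probability at most

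$$e^{-2\epsilon^2r^2/|U|}\le e^{-2\epsilon^2|U|/c_4^2}\le\gamma^{-6}.$$

If none of these deviations occurs, replacing the stars in excess of $\kappa$ by letters adds at most $\epsilon r$ more to each distance. With (9), the additive errors total $5\epsilon r$. The failure probability is at most $(3m+1)\gamma^{-6}\le\gamma^{-4}$. ∎

> **Algorithm 2**
>
> **Input:** an observed matrix, integers $l$ and $k$, and $\epsilon\in(0,1/2]$.
>
> **Output:** a solution for each of the two problems.
>
> **Step 1:** For all integers $r$ and $g$ with $\lfloor\epsilon(n-k)\rfloor\le r\le2n$ and $1\le g\le m$:
>
> (a) compute $Z_{r,g}$ by Lemma 6;
>
> (b) apply Lemma 7 to $r$ and each $v\in Z_{r,g}$.
>
> **Step 2:** For each score, output the best solution found, or any solution if none was found.

FIG. 2. *Algorithm 2.*

**THEOREM 5.** *Fix $\Sigma$, $q$, $R$, and $\epsilon>0$. There are a constant $C$ and a randomized polynomial time algorithm such that the following holds for every $A$, every $k$, and every $l\ge C\log(mn)$. Under (1), with probability at least $1-1/(mn)$, the algorithm finds a solution with bottleneck score at most*
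$$(1+\epsilon)d_{opt}+\epsilon(n-k)$$
*and a solution with consensus score at most*
$$(1+\epsilon)H_{opt}+\epsilon(n-k)l.$$

*Proof.* We analyze Algorithm 2 for $l\ge2t/\epsilon$. We use Lemma 6 for all pairs $(r,g)$, and we use Lemma 7 twice, with coins independent of the lists. The total failure probability is at most $(3(2n+1)m+2)\gamma^{-4}\le1/(mn)$. Write $\omega_r$ for the value of $\omega$ at radius $r$.

Suppose that $\omega_r\ge l$ for some $r$ in the range of Step 1. Let $z$ cover $\omega_r$ rows, and take $g=\lfloor\omega_r/t\rfloor$. Then $gt\le\omega_r<2gt$. Lemmas 6 and 7 give a solution with bottleneck score at most

$$(1+6\epsilon)r. \tag{10}$$

For the bottleneck problem, apply (10) with $r=\max\{d_{opt},\lfloor\epsilon\kappa\rfloor\}$. The score is at most $(1+6\epsilon)(d_{opt}+\epsilon\kappa)$.

For the consensus problem, let
$$r=\max\{\lfloor(1+\epsilon)H_{opt}/l\rfloor,\lfloor\epsilon\kappa\rfloor\},$$
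so that $rl\le(1+\epsilon)H_{opt}+\epsilon\kappa l$. If $\omega_r\ge l$, then (10) gives consensus score at most $(1+6\epsilon)rl$.

If $\omega_r<l$, let $z$ be the pattern of an optimal solution. At most $H_{opt}/(r+1)\le l/(1+\epsilon)$ rows of that solution are not covered by $z$. So $z$ covers at least $\epsilon l/2\ge t$ rows. Take $g=\lfloor\epsilon l/(2t)\rfloor$. Then $z$ covers at least $gt$ rows, and $\omega_r<l\le4gt/\epsilon$. Lemmas 6 and 7 give consensus score at most $(1+\epsilon)H_{opt}+3\epsilon rl$.

In every case the stated bounds hold with $10\epsilon$ in place of $\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

For such $l$, Theorem 5 is a randomized PTAS whenever $n-k$ is at most a constant times the optimal score per row. In particular, for $k=n$ it is a PTAS at every score, including 0. For arbitrary missing positions, Theorem 1 rules out every ratio in this case unless P = NP.

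## 6. Conclusion

Missing values that cost nothing make both submatrix problems NP-hard in a case that is trivial for complete data. If the values are missing independently, with probabilities bounded away from 0 and 1, the cases of bounded score and bounded $n-k$ are again solvable in expected polynomial time, whatever the underlying matrix. The exponents have large constants, and we make no claim of practical speed.

We have not removed the assumption $l\ge C\log(mn)$ from Theorem 5, and we do not claim that the dependence on the score in Theorems 3 and 4 is optimal. We also leave open whether an error-free submatrix maximizing $l+k$ can be found in expected polynomial time under (1).

## REFERENCES

[1] L. WANG, Y. LIN, AND X. LIU, *Approximation algorithms for biclustering problems*, SIAM J. Comput., 38 (2008), pp. 1504–1518.

[2] Y. CHENG AND G. M. CHURCH, *Biclustering of expression data*, in Proceedings of ISMB, 2000, pp. 93–103.

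[3] E. EIBEN, R. GANIAN, I. KANJ, S. ORDYNIAK, AND S. SZEIDER, *Finding a cluster in incomplete data*, in Proceedings of ESA, 2022; arXiv:2312.07628.

[4] D. HERMELIN AND L. ROZENBERG, *Parameterized complexity analysis for the closest string with wildcards problem*, in Proceedings of CPM, 2014.

[5] T. KOANA, V. FROESE, AND R. NIEDERMEIER, *Parameterized algorithms for matrix completion with radius constraints*, in Proceedings of CPM, 2020; arXiv:2002.00645.

[6] T. FRIEDRICH, K. SIMONOV, AND F. SOHEIL, *Binary k-center with missing entries: Structure leads to tractability*, in Proceedings of IPEC, 2025.

[7] A. FIGUEROA, J. BORNEMAN, AND T. JIANG, *Clustering binary fingerprint vectors with missing values for DNA array data analysis*, J. Comput. Biol., 11 (2004), pp. 887–901.

[8] C. GAO, Y. LU, Z. MA, AND H. H. ZHOU, *Optimal estimation and completion of matrices with biclustering structures*, J. Mach. Learn. Res., 17 (2016); arXiv:1512.00150.

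[9] A. MOITRA AND M. SAKS, *A polynomial time algorithm for lossy population recovery*, in Proceedings of FOCS, 2013.

[10] D. A. SPIELMAN AND S.-H. TENG, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[11] R. PATURI, P. PUDLÁK, AND F. ZANE, *Satisfiability coding lemma*, in Proceedings of FOCS, 1997.

[12] M. LI, B. MA, AND L. WANG, *On the closest string and substring problems*, J. ACM, 49 (2002), pp. 157–171.

[13] B. MA AND X. SUN, *More efficient algorithms for closest string and substring problems*, SIAM J. Comput., 39 (2009), pp. 1432–1443.

[14] M. MITZENMACHER AND E. UPFAL, *Probability and Computing*, 2nd ed., Cambridge University Press, 2017.

[15] T. E. HARRIS, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc., 56 (1960), pp. 13–20.

[16] R. IMPAGLIAZZO, R. PATURI, AND F. ZANE, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

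[17] J. CHEN, X. HUANG, I. A. KANJ, AND G. XIA, *Strong computational lower bounds via parameterized complexity*, J. Comput. System Sci., 72 (2006), pp. 1346–1367.
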